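# DP OPTIMIZATION: THE EXACT NUMBER OF CONVEX SUBPROBLEMS NEEDED FOR LOCAL SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many convex subproblems are needed to locally minimize a difference of convex polyhedral (DP) functions $f=f_1-f_2$ that is bounded from below. The function $f_2$ is known and has $m$ affine pieces, while $f_1$ is accessed only through a solver for convex subproblems chosen by the method. For every $f_2$, the deterministic worst-case cost of finding a local minimizer equals the tree-depth of the adjacency graph of its pieces. This number can be $m$ already in dimension three. Randomization reduces the worst-case cost in dimensions three and higher to $\Theta(\sqrt m)$. Given a starting point with optimality gap at most $\Delta$ and a Lipschitz constant, the worst-case cost of finding an $\varepsilon$-approximate stationary point is exactly $\lceil\Delta/\varepsilon\rceil-1$ when $m$ and that constant are unrestricted. This lower bound holds in the plane and for randomized methods. Thus both iteration bounds of Bagirov and Ugon for local search are optimal in this model, the first among deterministic methods and the second, up to the stopping test and rounding, among all methods.

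**Key words:** *nonsmooth optimization, DP optimization, local search, lower complexity bounds, tree-depth*

**Mathematics Subject Classification:** *90C26, 90C60, 65K05*

## 1 Introduction

DP optimization is the minimization of a continuous piecewise linear function written as a difference $f_1-f_2$ of convex polyhedral functions. Models of this kind occur in network flows, production planning and data analysis (see the references in [4]). Most methods replace such a problem by a sequence of convex problems, so the length of this sequence is a natural measure of cost.

Bagirov and Ugon [4] proposed two local search algorithms. The exact one reaches a local minimizer after at most $m$ convex subproblems, where $m$ is the number of pieces of $f_2$ [4, Proposition 6.8]. The inexact one reaches an $\varepsilon$-approximate stationary point in at most $\lfloor\Delta/\varepsilon\rfloor+1$ iterations, where $\Delta$ bounds the initial optimality gap [4, Theorem 6.13]. Neither bound involves the dimension, and $m$ subproblems already suffice for *global* minimization. One may therefore hope for much better bounds, at least in low dimensions.

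Our purpose is to find how far the two bounds can be improved when $f$ is bounded from below. We consider all methods that know $f_2$ and learn about $f_1$ only by solving convex subproblems. These include linearized, proximal, trust region and line search subproblems, as well as the codifferential step of [4]. The results are as follows.

1. For each $f_2$, the best deterministic method for finding a local minimizer needs exactly $\operatorname{td}(G)$ subproblems in the worst case. Here $G$ is the adjacency graph of the pieces of $f_2$ and $\operatorname{td}$ is tree-depth. With at most $m$ pieces, the largest value is $\lceil\log_2(m+1)\rceil$ on the line, $\Theta(\sqrt m)$ in the plane and $m$ in every higher dimension.
2. A randomized method needs at most $2\sqrt m$ subproblems on average. This order is optimal in dimensions three and higher.
3. If a Lipschitz constant is supplied, $\lceil\Delta/\varepsilon\rceil-1$ subproblems suffice to find an $\varepsilon$-approximate stationary point. With one subproblem fewer, every randomized method has arbitrarily small success probability on suitable problems in the plane. These problems have many pieces and large Lipschitz constants.

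The bounds count subproblems. They are not bounds on running time when the pieces of $f_1$ are listed explicitly.

Section 2 discusses earlier work and Section 3 describes the model. Deterministic and randomized searches for local minimizers are studied in Sections 4 and 5, and approximate stationary points in Section 6. Section 7 gives examples and Section 8 contains concluding remarks.

## 2 Related work

Finite convergence of the difference of convex algorithm (DCA) on polyhedral problems is classical [16]. Codifferentials are developed in [7], and finite convergence of codifferential descent on piecewise affine functions is proved in [8]. The paper [1] gives rates for the DCA, including an $O(1/N)$ rate after $N$ iterations in the nonsmooth case. Examples of slow convergence appear in [1, 10]. These results concern particular algorithms and do not exclude better choices of subproblems.

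Deterministic local search on graphs was analyzed by Llewellyn, Tovey and Trick [13] through a vertex separation game; see also [3, 9]. Their divide-and-conquer strategy and their adversary, who retains one connected component, underlie Section 4. There a query is a vertex. Here it is an arbitrary convex problem on the whole space, and all answers must come from one convex function. Our task is to show that such a query is worth exactly one vertex. The sampling method and the hidden path in Section 5 follow Aldous [2].

For smooth functions, the descent bound for finding stationary points has optimal order in high dimensions [5], whereas in the plane it can be replaced by its square root [11]. Section 6 shows that the bound of [4] admits no such gain in the plane. Our construction uses nested intervals, as in classical oracle lower bounds [14], and reveals information stage by stage, as in [5, 17]. The paper [17] also treats proximal oracles. We are not aware of earlier exact bounds for local DP optimization that cover arbitrary convex subproblems.

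## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm and $\mathcal P$ for the set of finite convex polyhedral functions on $\mathbb R^n$. Two functions agree *near* a set if they agree on a neighborhood of it.

The subgraph of a graph $G$ induced by a vertex set $A$ is $G[A]$. The *tree-depth* [15] of the empty graph is $0$, that of a disconnected graph is the maximum over its components, and for a connected graph
$$\operatorname{td}(G)=1+\min_j\operatorname{td}(G-j).$$

### 3.1 DP functions

Consider the problem
$$\text{minimize } f(x)=f_1(x)-f_2(x)\quad\text{subject to } x\in\mathbb R^n,\tag{3.1}$$
where $f_1,f_2\in\mathcal P$. Throughout we assume that $f_*=\inf f>-\infty$. Let
$$f_2=\max_{j\in J}\ell_j,\qquad \ell_j(x)=\langle c^j,x\rangle-b_j,\qquad J=\{1,\dots,m\}.$$
Put $R(x)=\{j:\ell_j(x)=f_2(x)\}$ and $C_j=\{x:j\in R(x)\}$. Redundant pieces are discarded, so each $j$ satisfies $R(x)=\{j\}$ for some $x$. The *adjacency graph* $G$ has vertex set $J$. Distinct indices $i,k$ are adjacent if $R(x)=\{i,k\}$ for some $x$, that is, if the cells $C_i$ and $C_k$ share a facet.

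The exact algorithm of [4] solves problems of the form
$$\text{minimize } g_j(x)=f_1(x)-\ell_j(x)\quad\text{subject to }x\in\mathbb R^n.\tag{3.2}$$
Since $g_j$ is polyhedral and $g_j\ge f$, the minimum is attained. We denote its value by $\varphi_j$. By [4, Proposition 4.2], a point $x$ is a local minimizer of $f$ if and only if $c^j\in\partial f_1(x)$ for all $j\in R(x)$. Equivalently, $x$ minimizes $g_j$ for all $j\in R(x)$.

**Proposition 3.1.** *Every nonempty set of the form $\{j:\ell_j(x)\ge\gamma\}$ induces a connected subgraph of $G$. In particular, $G$ is connected.*

*Proof.* The vertices and bounded edges of the polyhedron $\operatorname{conv}\{(c^j,b_j):j\in J\}+\{0\}\times\mathbb R_+$ form the graph $G$. The linear function $(c,b)\mapsto\langle c,x\rangle-b$ equals $\ell_j(x)$ at the vertex $j$ and decreases along unbounded edges. Hence every vertex is joined to the maximizing face by a path of bounded edges along which this function increases. That face is a polytope, so its graph is connected. □

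Write $f_1=\max_i(\langle a^i,\cdot\rangle-e_i)$. For $w\in\partial f_2(x)$ define
$$L_{0w}(x)=\operatorname{conv}\big\{(\langle a^i,x\rangle-e_i-f_1(x),\ a^i-w)\big\}_i,\qquad \rho(x,w)=\min_{z\in L_{0w}(x)}\|z\|.$$
Following [4, Definition 6.10], $x$ is an *$\varepsilon$-approximate stationary point* if $\rho(x,w)<\varepsilon$ for all $w\in\partial f_2(x)$. The convex function
$$g(y)=f_1(y)-f_2(x)-\langle w,y-x\rangle\tag{3.3}$$
satisfies $g\ge f$ and $g(x)=f(x)$.

**Proposition 3.2.** *For $g$ given by (3.3):*

1) *$\rho(x,w)\ge (g(x)-g(y))/\sqrt{1+\|y-x\|^2}$ for all $y$;*
2) *if $\varepsilon>0$ and $g(x)-\min g\le\varepsilon$, then $\rho(x,w)<\varepsilon$.*

*Proof.* Every $(\eta,v)\in L_{0w}(x)$ satisfies $g(y)-g(x)\ge\eta+\langle v,y-x\rangle$, so 1) follows from the Cauchy–Schwarz inequality.

At a minimizer of $g$, some convex combination of the active pieces has zero slope and is the constant $\min g$. Hence $(\min g-g(x),0)\in L_{0w}(x)$. This set also contains a point $(0,v)$. Therefore $\rho(x,w)^2\le(1-\alpha)^2\varepsilon^2+\alpha^2\|v\|^2<\varepsilon^2$ for small $\alpha>0$. □

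### 3.2 Convex subproblems

**Definition 3.3.** Let $H:\mathbb R^n\times\mathbb R\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and not identically $+\infty$, with convex sublevel sets. Suppose that each function $H(y,\cdot)$ is either identically $+\infty$, or finite, continuous and strictly increasing. The *convex subproblem* given by $H$ is to minimize $H(y,f_1(y))$ over $y\in\mathbb R^n$.

A *method* knows $f_2$ and submits convex subproblems adaptively. The solver either reports that there is no solution, or returns a solution $y$ together with $f_1(y)$ and the whole set $\partial f_1(y)$. It may return any solution. All other computation is free, and the output of the method may be any point.

One may take $H(y,t)=t+h(y)$ with any proper closed convex function $h$. This covers (3.2), its proximal and constrained versions, and evaluation of $f_1$ at a point.

**Remark 3.4.** The step of [4, Algorithm 6.12] is also covered. If the least-norm element $\bar z=(\bar\eta,\bar v)$ of $L_{0w}(x)$ is nonzero, then $\bar\eta<0$ by [4, Proposition 6.11], and the step leads to $x^+=x+\bar v/\bar\eta$. Dividing the inequalities $\langle z,\bar z\rangle\ge\|\bar z\|^2$, $z\in L_{0w}(x)$, by $\bar\eta$ gives
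$$g(x^+)-g(x)\le-\|\bar z\|\sqrt{1+\|x^+-x\|^2}.$$
Thus $x^+$ maximizes the ratio in Proposition 3.2, 1). It is the only maximizer because the square root is strictly convex in $y$. So $x^+$ solves the subproblem with $H=\max\{a,\ a/\sqrt{1+\|y-x\|^2}\}$, where $a=t-f_1(x)-\langle w,y-x\rangle$.

Fix $H$. For $F\in\mathcal P$ put $\Phi_F(y)=H(y,F(y))$, and let $S(F)$ be the set of minimizers of $\Phi_F$.

**Proposition 3.5.** *Let $F,\tilde F\in\mathcal P$.*

1) *$S(F)$ is closed and convex, and $F$ is affine on it.*
2) *If $F=\tilde F$ outside a bounded set, then $S(F)$ and $S(\tilde F)$ are both empty or both nonempty.*
3) *Suppose $S(F)\neq\emptyset$, and let $s(F)$ be its least-norm element. If $\tilde F=F$ near $s(F)$, then $s(\tilde F)$ exists and equals $s(F)$.*

*Proof.* 1) The function $\Phi_F$ is lower semicontinuous. For $z=(1-\alpha)x+\alpha y$ with $\alpha\in[0,1]$,
$$\Phi_F(z)\le H\big(z,(1-\alpha)F(x)+\alpha F(y)\big)\le\max\{\Phi_F(x),\Phi_F(y)\}.\tag{3.4}$$
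If $x,y\in S(F)$, both inequalities are equalities. The claim follows from strict monotonicity of $H(z,\cdot)$.

2) Suppose that $y\in S(F)$ and $S(\tilde F)=\emptyset$. By lower semicontinuity, every minimizing sequence $y^i$ of $\Phi_{\tilde F}$ tends to infinity. Take $r>\|y\|$ such that $F(x)=\tilde F(x)$ for $\|x\|\ge r$. For large $i$, let $z^i\in[y,y^i]$ have norm $r$. By (3.4), $\Phi_{\tilde F}(z^i)\le\Phi_{\tilde F}(y^i)$. Thus $z^i$ is a bounded minimizing sequence, a contradiction.

3) Let $y=s(F)$, and suppose that $\Phi_{\tilde F}(x)<\Phi_{\tilde F}(y)$. Choose $\eta>0$ with $H(x,\tilde F(x)+\eta)\le\Phi_{\tilde F}(y)$. On the open segment from $(y,\tilde F(y))$ to $(x,\tilde F(x)+\eta)$ we have $H\le\Phi_{\tilde F}(y)$, and this segment lies strictly above the graph of $\tilde F$. Hence there are points $z$ arbitrarily close to $y$ with $\Phi_F(z)=\Phi_{\tilde F}(z)<\Phi_F(y)$, which is impossible. So $y\in S(\tilde F)$. The convex sets $S(F)$ and $S(\tilde F)$ then coincide near $y$, and $y$ has least norm in both. □

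## 4 Deterministic Methods for Local Minimization of DP Functions

In this section we prove the following result.

**Theorem 4.1.** *Let $f_2\in\mathcal P$ have adjacency graph $G$. Consider deterministic methods that find a local minimizer of (3.1) for every $f_1\in\mathcal P$ with $f_*>-\infty$. The least worst-case number of convex subproblems used by such a method is $\operatorname{td}(G)$. The lower bound remains valid if $f_1$ has at most $m^2+(2n+1)m$ pieces.*

### 4.1 An optimal algorithm

Subproblems of the form (3.2) are enough for the upper bound.

**Algorithm 4.2.** Local minimization by separation of pieces.

*Step 1.* Set $A:=J$ and $\mu:=+\infty$, and take any $k\in J$.

*Step 2.* Choose $j\in A$ with $\operatorname{td}(G[A]-j)=\operatorname{td}(G[A])-1$. Find a solution $x$ of (3.2) and the value $\varphi_j$. If $\varphi_j\ge\mu$, go to Step 4.

*Step 3.* If $c^i\in\partial f_1(x)$ for all $i\in R(x)$, return $x$. Otherwise set $\mu:=\varphi_j$ and let $k$ be an index in $R(x)$ with $c^k\notin\partial f_1(x)$.

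*Step 4.* Replace $A$ by the vertex set of the component of $G[A]-j$ that contains $k$. Go to Step 2.

**Proposition 4.3.** *Algorithm 4.2 is well defined and returns a local minimizer after at most $\operatorname{td}(G)$ subproblems.*

*Proof.* Let $U$ be the set of indices treated so far. We claim that on each entry to Step 2, $G[A]$ is a component of $G-U$, $k\in A$ and $\varphi_k<\mu=\min_{i\in U}\varphi_i$. This holds initially. If $\varphi_j\ge\mu$, then $j\ne k$ and the claim is preserved.

Now let $\varphi_j<\mu$, and suppose that Step 3 selects a new $k$. Since $x$ does not minimize $g_k$,
$$\varphi_k<g_k(x)\le g_j(x)=\varphi_j .$$
By Proposition 3.1, $j$ and $k$ are joined by a path whose vertices $i$ satisfy $\ell_i(x)\ge\ell_j(x)$. These vertices have $\varphi_i\le\varphi_j$, so the path avoids the previously treated indices. Hence $k\in A\setminus\{j\}$, and the claim is again preserved.

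Each pass through Step 4 lowers $\operatorname{td}(G[A])$ and leaves $A$ nonempty. There are therefore at most $\operatorname{td}(G)-1$ such passes. The test in Step 3 is the criterion for local optimality. □

### 4.2 The lower bound

We start from an objective that is constant on a large box and raise it slightly as subproblems arrive.

For each edge $\{i,k\}$, mark a point $p^{ik}$ with $R(p^{ik})=\{i,k\}$. For each $j$, mark two distinct points $p$ with $R(p)=\{j\}$. Choose $\gamma>0$ such that $f_2(p)-\ell_k(p)\ge\gamma$ for every marked $p$ and every $k\notin R(p)$. Choose $r_0$ larger than $\|p\|_\infty$ for every marked $p$, and put
$$W(x)=\max\{0,\|x\|_\infty-r_0\},\qquad F_0=f_2+W.$$
For $F\in\mathcal P$ with $F\ge F_0$, the set $Z(F)=\{x:F(x)=f_2(x)\}$ is compact. Call an index $j$ *blocked* for $F$ if
$$\inf_{\mathbb R^n}(F-\ell_j)<\inf_{C_j}(F-\ell_j).$$
In that case $C_j$ contains no local minimizer of $F-f_2$, and in particular no point of $Z(F)$.

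A pair $(F,A)$ with $F\in\mathcal P$ and $\emptyset\ne A\subseteq J$ is *admissible* if:

- $F\ge F_0$, with equality outside a bounded set;
- every $j\notin A$ is blocked for $F$;
- every marked point $p$ with $R(p)\subseteq A$ lies in $Z(F)$.

We modify $F$ only in the following way. Let $u_\delta\in\mathcal P$ satisfy
$$u_\delta\le f_2+\delta M(1+W)\tag{4.1}$$
with $M$ independent of $\delta$, and put $\tilde F=\max\{F,u_\delta\}$. If $\delta M\le1/2$, then $u_\delta-F\le\delta M-W/2$. Thus $F\le\tilde F\le F+\delta M$, and $\tilde F=F$ wherever $W\ge1$. For small $\delta>0$, blocked indices remain blocked, and $\tilde F=F$ near any prescribed finite set disjoint from $Z(F)$.

**Proposition 4.4.** *Let $(F,A)$ be admissible, let $i,k\in A$ be adjacent, let $X$ be a finite set disjoint from $Z(F)$, and let $\eta>0$. There is an admissible pair $(\tilde F,A\setminus\{k\})$ such that $F\le\tilde F\le F+\eta$, $\tilde F=F$ near $X$, and*
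$$f_2-\ell_k\ge\gamma\quad\text{on }Z(\tilde F).\tag{4.2}$$
*The function $\tilde F$ has at most $m+1$ more pieces than $F$.*

*Proof.* Take $\tilde F=\max\{F,u_\delta\}$ with small $\delta\in(0,1)$ and
$$u_\delta=\max\big\{\ell_k+\delta(\ell_k-\ell_i+2\gamma),\ (1-\delta)f_2+\delta(\ell_k+\gamma)\big\}.$$
These functions satisfy (4.1). The second term exceeds $f_2$ exactly where $f_2-\ell_k<\gamma$, which gives (4.2). At a marked point $p$ with $k\notin R(p)$, both terms are at most $f_2(p)$ when $\delta$ is small.

It remains to show that $k$ is blocked. The first term gives $\tilde F-\ell_k\ge2\delta\gamma$ on $C_k$. Consider $y=p^{ik}+\tau(c^i-c^k)$ with $\tau>0$. At $y$ the first term exceeds $\ell_k$ by
$$\delta(2\gamma-\tau\|c^i-c^k\|^2)<2\delta\gamma.$$
As $\tau\downarrow0$, the excess of the second term over $\ell_k$ tends to $\delta\gamma$. The excess of $F$ tends to $0$, because $p^{ik}\in Z(F)$. Hence $\tilde F(y)-\ell_k(y)<2\delta\gamma$ for small $\tau$. □

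*Proof of Theorem 4.1.* By Proposition 4.3, it suffices to defeat a method that uses at most $\operatorname{td}(G)-1$ subproblems. Let $X$ be the set of points returned so far. Starting from $(F_0,J)$, we maintain an admissible pair $(F,A)$ with the following properties after $\nu$ subproblems:

- all answers given are correct for $f_1=F$;
- $X\cap Z(F)=\emptyset$;
- $G[A]$ is connected and $\operatorname{td}(G[A])\ge\operatorname{td}(G)-\nu$.

Our modifications increase $F$ and leave it unchanged near $X$ and outside a bounded set. They preserve all earlier answers, by monotonicity of $H(y,\cdot)$ and Proposition 3.5, 2).

Let a new subproblem be submitted, so that $\operatorname{td}(G[A])\ge2$. If $S(F)$ is empty, report this. If it contains a point outside $Z(F)$, return that point.

Otherwise $\emptyset\ne S(F)\subseteq Z(F)$. By Proposition 3.5, 1), $f_2=F$ is affine on the convex set $S(F)$. An index $k$ that is active at a relative interior point of $S(F)$ is then active on all of it. Thus $S(F)\subseteq C_k$, and $k\in A$ because $C_k$ meets $Z(F)$. Let $\tilde A$ be the vertex set of a component of $G[A]-k$ of largest tree-depth. Then $\operatorname{td}(G[\tilde A])\ge\operatorname{td}(G[A])-1$.

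The compact set $K=\{x\in Z(F):f_2(x)-\ell_k(x)\ge\gamma\}$ is disjoint from $S(F)$. Fix $\bar x\in S(F)$. By lower semicontinuity of $\Phi_F$ and continuity of $H(\bar x,\cdot)$, there is $\eta>0$ with
$$H(\bar x,F(\bar x)+\eta)<\inf_K\Phi_F.\tag{4.3}$$
Use Proposition 4.4 to remove the indices of $A\setminus\tilde A$ one at a time, in order of decreasing distance from $\tilde A$ in $G[A]$. Each index still has a neighbor when its turn comes. Keep the total increase of $F$ below $\eta$. We obtain an admissible pair $(\tilde F,\tilde A)$, and $Z(\tilde F)\subseteq K$ by (4.2).

By (4.3), the value of $\Phi_{\tilde F}$ at $\bar x$ is smaller than at any point of $Z(\tilde F)$. So $S(\tilde F)$ is disjoint from $Z(\tilde F)$, and it is nonempty by Proposition 3.5, 2). Return any of its points and continue with $(\tilde F,\tilde A)$.

Finally, let the method output $\hat x$. Remove indices in the same way until $A=\{j\}$. Choose a marked point $p\ne\hat x$ with $R(p)=\{j\}$ and an affine function $a$ with $a(p)=0<a(\hat x)$. Put
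$$f_1=\max\{F,\ell_j+\delta a\}.$$
For small $\delta>0$, all answers remain correct and all indices other than $j$ remain blocked. Every local minimizer of $f=f_1-f_2\ge0$ therefore lies in $C_j$ and minimizes $g_j$. Since $g_j(\hat x)>0=g_j(p)$, the output is wrong.

The number of pieces of $f_1$ is at most $(2n+1)m+(m-1)(m+1)+1$. □

**Corollary 4.5.** *Over all $f_2$ with at most $m$ pieces, the largest cost in Theorem 4.1 is $\lceil\log_2(m+1)\rceil$ for $n=1$, $\Theta(\sqrt m)$ for $n=2$, and $m$ for $n\ge3$.*

*Proof.* For $n=1$ the graph is a path, and a path on $m$ vertices has tree-depth $\lceil\log_2(m+1)\rceil$ [15].

For $n=2$ the graph is planar. One can delete $O(\sqrt m)$ vertices so that every remaining component has at most $2m/3$ vertices [12]. Recursion gives $\operatorname{td}(G)=O(\sqrt m)$. The function $\sum_{i=1}^{r-1}(|x_1-i|+|x_2-i|)$ has the $r\times r$ grid as its graph. For $r\ge2$ this grid has tree-width $r$, which is a lower bound for its tree-depth [15].

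For $n\ge3$ we use the moment curve, as in the construction of cyclic polytopes [18]:
$$f_2(x)=\max_{1\le j\le m}\,(jx_1+j^2x_2+j^3x_3-j^4).\tag{4.4}$$
Given $i,k\in J$, possibly equal, let $x_1,x_2,x_3$ be the coefficients of $t,t^2,t^3$ in $-(t-i)^2(t-k)^2$. Then $R(x)=\{i,k\}$. Thus $G$ is complete and $\operatorname{td}(G)=m$. □

**Remark 4.6.** Solving all $m$ problems (3.2) yields a global minimizer. For the function (4.4), a deterministic method cannot save even one subproblem in the worst case by settling for a local minimizer.

## 5 Randomized Methods for Local Minimization of DP Functions

We now show that the restriction to deterministic methods matters, and we find the largest gain that randomization can give.

**Theorem 5.1.**

1) *For every $f_2$ there is a randomized method that always finds a local minimizer of (3.1), provided $f_*>-\infty$, and uses at most $2\sqrt m$ subproblems in expectation.*
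2) *Let $n\ge3$, $m\ge4$, and let $f_2$ be given by (4.4). A randomized method that always uses fewer than $\lfloor\sqrt m/2\rfloor/16$ convex subproblems fails with probability at least $2/3$ for some $f_1$ with $f_*>-\infty$.*

*Proof.* 1) Solve (3.2) for $r=\lceil\sqrt m\rceil$ distinct random indices, and take the one with least $\varphi_j$. If its solution is not a local minimizer, Step 3 of Algorithm 4.2 provides $k$ with $\varphi_k<\varphi_j$. Solve that subproblem and repeat. The expected number of indices better than the best sampled one is at most $(m-r)/(r+1)\le\sqrt m-1$. This gives the bound.

2) *The instances.* Give each $j$ a *label* $(\lambda_j,\pi_j)\in\{0,\dots,m\}\times J$. With $F_0$ and $W$ from Subsection 4.2, put
$$u_j=\ell_j+\delta\lambda_j+\delta^2(\ell_j-\ell_{\pi_j}),\qquad F_A=\max\{F_0,\ u_j\ (j\in A)\},\qquad f_1=F_J.$$
There is $M$ such that $u_j\le\ell_j+\delta M(1+W)$ for all labels and all $\delta\in(0,1]$. Assume $\delta M\le1/2$ and define
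$$R_\delta(x)=\{j:f_2(x)-\ell_j(x)+W(x)/2\le\delta M\}.$$
If $j\notin R_\delta(x)$, then $u_j<F_0$ near $x$. In particular, all the functions $F_A$ agree outside a bounded set. A quartic polynomial takes each value at most four times, so $|R(x)|\le4$. By compactness, $|R_\delta(x)|\le4$ for all $x$ when $\delta$ is small.

If $i=\pi_j$ and $\lambda_i<\lambda_j$, then $j$ is blocked for small $\delta$. Indeed, $f_1-\ell_j\ge\delta\lambda_j$ on $C_j$. At $p^{ij}$, the function $F_0$ and all $u_k$ with $k\ne j$ are strictly below $\ell_j+\delta\lambda_j$. The difference $u_j-\ell_j$ equals $\delta\lambda_j$ there and decreases in the direction $c^i-c^j$. Fix one $\delta$ that works for all labelings.

*Simulating a subproblem.* Let the solver return $y^*=s(F_J)$. We show that its answer can be found by reading at most 16 labels. The argument resembles that of Clarkson [6]. Existence of a solution does not depend on the labels, by Proposition 3.5, 2).

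Let $A$ be the set of indices already read, and let $y=s(F_A)$. If $R_\delta(y)\subseteq A$, then $F_J=F_A$ near $y$. In this case $y=y^*$ and the answer is known. Otherwise read the labels in $R_\delta(y)\setminus A$ and repeat.

Each such set meets $R_\delta(y^*)$. If it did not, $F_{A\cup R_\delta(y^*)}$ would agree with $F_A$ near $y$ and with $F_J$ near $y^*$. Proposition 3.5, 3) would give $y=y^*$, a contradiction. So there are at most four repetitions, each reading at most four labels.

*A hidden path.* Put $r=\lfloor\sqrt m/2\rfloor$ and $j_0=1$. Choose distinct $j_1,\dots,j_r\in J\setminus\{1\}$ uniformly at random, and set $j_{r+1}=j_r$. Give $j_t$ the label $(r-t,j_{t+1})$ for $0\le t\le r$, and give every other index the label $(r+1,1)$. All indices except $j_r$ are blocked.

Simulate the method and then read the label of an index active at its output. This takes at most $r$ readings, and success implies that the label of $j_r$ is read.

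Call an index *known* if it equals $1$, has been read, or has appeared as some $\pi_j$. Call a reading *lucky* if it concerns an unknown index on the path. Until the first lucky reading, each reading is made with at most $r$ indices known, and the rest of the path is uniformly distributed among the unknown indices. So a lucky reading occurs with probability at most $r^2/(m-r)\le1/3$. Without one, reading the label of $j_r$ takes $r+1$ readings. The average success probability is thus at most $1/3$, and the same bound holds for some instance. □

## 6 Approximate Stationary Points of DP Functions

In this section a method also receives a point $x^1$ with $f(x^1)-f_*\le\Delta$, the value $f_1(x^1)$ and a Lipschitz constant of $f_1$. A *round* is a collection of subproblems submitted simultaneously.

**Theorem 6.1.** *Let $\Delta>\varepsilon>0$ and $N=\lceil\Delta/\varepsilon\rceil-1$.*

1) *In every dimension, a deterministic method finds an $\varepsilon$-approximate stationary point with at most $N$ convex subproblems.*
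2) *Let $P\ge1$ and $\sigma>0$. There are a convex polyhedral function $f_2$ on $\mathbb R^2$ and a finite family of functions $f_1\in\mathcal P$, all with the same initial data, with the following property. Any randomized method using at most $N-1$ rounds of at most $P$ subproblems each returns an $\varepsilon$-approximate stationary point with probability at most $\sigma$ for some member of the family.*

*Proof of 1).* For $k=1,\dots,N$, take $j\in R(x^k)$ and let $x^{k+1}$ solve (3.2). Then $f(x^{k+1})\le\varphi_j$.

If $f(x^k)-\varphi_j<\varepsilon$, use the Lipschitz constant to choose $x$ near $x^k$ with $R(x)=\{j\}$ and $g_j(x)-\varphi_j<\varepsilon$, and return $x$. If this never happens, then $f(x^{N+1})-f_*\le\Delta-N\varepsilon\le\varepsilon$, and we return $x^{N+1}$. Proposition 3.2, 2) applies in both cases. □

### 6.1 Construction of the family

The objective will have a valley inside a hidden sequence of nested cones, and it will drop by one unit per cone. We choose $f_2$ so that linearizing it always permits a further descent of about $q$ units, while a subproblem is unlikely to reveal more than $q+3$ new cones. Taking $q$ large gives the exact constant.

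Choose integers $q\ge3$ and $D\ge NP/\sigma$ such that, with $T=N(q+3)$,
$$\varepsilon(T+1)/(q-1)\le\Delta.\tag{6.1}$$
This is possible because $N\varepsilon<\Delta$.

The only interval of level $0$ is $[0,1]$. For $t=1,\dots,T$, cut each interval of level $t-1$ into $2D+1$ equal closed parts. The $D$ parts in even positions are its *children* and have level $t$. Let $E_t$ be the set of midpoints of all the parts in odd positions. A *branch* is a sequence $I_0\supset I_1\supset\dots\supset I_T$, where $I_t=[\alpha_t,\beta_t]$ has level $t$.

Put $\kappa=(2D+1)^{-T}/2$. The interval $I_t$ is disjoint from $E_1\cup\dots\cup E_t$, and it is at distance at least $\kappa$ from the endpoints of each $I_i$ with $i<t$. Two children of level $t$ with the same parent are separated by a point of $E_t$ at distance at least $\kappa$ from both.

Write $x=(u,v)$. For a given branch define
$$K_t=\{x:u>0,\ v/u\in I_t\},\qquad d_t(x)=\max\{\alpha_tu-v,\ v-\beta_tu\}.$$
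Then $\{x:d_t(x)\le0\}=K_t\cup\{0\}$, and
$$|d_t(x)|\le2\|x\|_\infty\ \text{ on }\mathbb R^2,\qquad |d_t(x)|\le u\ \text{ on }K_0,\qquad d_i(x)\le-\kappa u\ \text{ on }K_t\ \ (i<t).\tag{6.2}$$

Let $\Lambda$ be sufficiently large in terms of $q,D,T$, and put $\omega_t=\Lambda^{2(T-t)}$ for all integers $t$. Define
$$\psi_t(x)=\omega_td_t(x)-t,\qquad B(x)=-T+M\max\{0,\|x\|_\infty-1/\Lambda\}.$$
Here $M$ is chosen after $\Lambda$, so large that
$$B(x)>\max\big\{2\omega_0\|x\|_\infty,\ q\sqrt{1+\|x\|^2}\big\}\quad\text{whenever }\|x\|_\infty\ge2/\Lambda.\tag{6.3}$$
Finally, for $0\le r\le T$, let
$$f_2(x)=\sum_{t=1}^T\omega_{t+q}\sum_{e\in E_t}|v-eu|,\qquad h_r=\max\{B,\psi_0,\dots,\psi_r\},\qquad F^r=f_2+h_r.$$

The function $f_2$ does not depend on the branch, and $F^r$ depends only on $I_0,\dots,I_r$. By (6.3), the functions $F^r$ of all branches agree outside a bounded set.

The family consists of the functions $f_1=F^T$, one for each branch. Thus $f=h_T\ge-T$ and $f(0)=0$. At $x^1=(-1/\omega_0,0)$ we have $f(x^1)=1$ for every branch. Since the family is finite, it has a common Lipschitz constant.

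**Proposition 6.2.** *If $x\notin K_{T-q}$, then $\rho(x,w)\ge q-1$ for all $w\in\partial f_2(x)$.*

*Proof.* Since $f_2$ is positively homogeneous, the function (3.3) is $g(y)=f(y)+f_2(y)-\langle w,y\rangle$. If $\|x\|_\infty\ge2/\Lambda$, use (6.3) and Proposition 3.2, 1) with $y=0$.

Now let $\|x\|_\infty<2/\Lambda$, and let $t\le T-q$ be the least index with $x\notin K_t$. Then $g(x)\ge\psi_t(x)\ge-t$. Take $\theta\in I_T$ and
$$y=(\Lambda\omega_{t+q})^{-1}(1,\theta)\in K_T.$$
We have $\|y\|_\infty\le1/\Lambda$, so $B(y)=-T$. For $i\ge t+q$ we have $\psi_i(y)\le-i$. For $i<t+q$, (6.2) gives $\psi_i(y)\le-\kappa\Lambda\le-T$. Hence $f(y)\le-t-q$.

Write $w$ as a sum of subgradients at $x$ of the terms of $f_2$. If $e\in E_i$ with $i<t$, then $v-eu$ has the same nonzero sign at $x$ and at $y$, because both points lie in $K_{t-1}$. Such a term contributes nothing to $f_2(y)-\langle w,y\rangle$. Each remaining term contributes at most $2\omega_{i+q}/(\Lambda\omega_{t+q})\le2/\Lambda$.

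The number of terms does not depend on $\Lambda$. So $g(x)-g(y)\ge q-O(1/\Lambda)$, while $\|x-y\|=O(1/\Lambda)$, uniformly in $x$, $w$ and the branch. Proposition 3.2, 1) gives the result for large $\Lambda$. □

### 6.2 The information given by a subproblem

For $1\le r\le T$ define $V_r=\{x\in K_{r-1}:u\ge1/(2\omega_r)\}$.

**Proposition 6.3.**

1) *If $x\notin V_r$, then $F^T=F^r$ near $x$.*
2) *If $x\in V_r$, then $h_r=\max\{B,\psi_{r-1},\psi_r\}$ near $x$.*

*Proof.* 1) It suffices to show that $\psi_r(x)>\psi_i(x)$ for all $i>r$.

The set $K_r$ lies in the interior of $K_{r-1}$. By homogeneity and compactness, $d_r(x)\ge c\|x\|_\infty$ outside $K_{r-1}$, where $c>0$ depends only on $D$ and $T$. If $c\Lambda^2\ge2$, then (6.2) gives $\omega_rd_r(x)\ge\omega_id_i(x)$ for $x\notin K_{r-1}$, so $\psi_r(x)>\psi_i(x)$.

If $x\in K_{r-1}$ and $u<1/(2\omega_r)$, then (6.2) gives $\psi_r(x)-\psi_i(x)\ge1-2\omega_ru>0$.

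2) For $i\le r-2$ we have $\psi_i(x)\le-\kappa\omega_iu\le-\kappa\Lambda^4/2<-T\le B(x)$. □

**Proposition 6.4.** *Fix a convex subproblem, and let $r=t+q+3\le T$ with $t\ge0$. Consider two branches that agree up to level $t$ and differ at level $t+1$, and mark the objects of the second by a tilde. The inclusions $s(F^r)\in V_r$ and $s(\tilde F^r)\in\tilde V_r$ cannot both hold.*

*Proof.* Suppose that $y=(u,v)=s(F^r)\in V_r$ and $\tilde y=s(\tilde F^r)\in\tilde V_r$. These points lie in the disjoint sets $K_{t+1}$ and $\tilde K_{t+1}$, so $y\ne\tilde y$.

The *tangent model* of $F\in\mathcal P$ at $x$ is the function
$$z\mapsto F(x)+\max_{a\in\partial F(x)}\langle a,z-x\rangle.$$
It is a convex polyhedral minorant of $F$ that agrees with $F$ near $x$. The tangent model of a sum is the sum of the tangent models. Let $\Gamma$ be the tangent model of $F^r$ at $y$, and $\tilde\Gamma$ that of $\tilde F^r$ at $\tilde y$. We estimate $\tilde\Gamma(y)$.

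Choose $e\in E_{t+1}$ separating $I_{t+1}$ from $\tilde I_{t+1}$, at distance at least $\kappa$ from both. The corresponding linear form has opposite signs at $y$ and $\tilde y$, and its weight in $f_2$ is $\omega_{t+1+q}=\omega_{r-2}$. Hence the tangent model of $f_2$ at $\tilde y$, evaluated at $y$, is at most
$$f_2(y)-2\kappa\omega_{r-2}u.$$
By Proposition 6.3, 2) and (6.2), the tangent model of $\tilde h_r$ at $\tilde y$, evaluated at $y$, is at most
$$\max\{B(y),\omega_{r-1}u\}\le h_r(y)+T+\omega_{r-1}u.$$
Here we used $h_r\ge B\ge-T$. Since $1\le2\omega_ru$, adding the two estimates gives
$$\tilde\Gamma(y)-\Gamma(y)\le\omega_ru\,(2T+\Lambda^2-2\kappa\Lambda^4)<0.$$
By symmetry, $\Gamma(\tilde y)<\tilde\Gamma(\tilde y)$.

The function $\max\{\Gamma,\tilde\Gamma\}$ therefore agrees with $F^r$ near $y$ and with $\tilde F^r$ near $\tilde y$. By Proposition 3.5, 3), its least-norm solution equals both $y$ and $\tilde y$, a contradiction. □

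*Proof of Theorem 6.1, 2).* Multiply $f_1$ and $f_2$ by $\varepsilon/(q-1)$. This multiplies $\rho$ and the initial gap by the same factor and preserves the class of convex subproblems. By (6.1), the initial gap becomes at most $\Delta$. By Proposition 6.2, every $\varepsilon$-approximate stationary point lies in $K_{T-q}$. It remains to bound the probability that a method outputs a point of $K_{T-q}$, and for this we may use the unscaled functions.

Choose the branch by independent uniform choices of children. Let the solver return least-norm solutions, and fix the random choices of the method. Put $p=q+3$. Consider an auxiliary run in which the subproblems of round $k$ are answered for $F^{kp}$ in place of $F^T$.

In this run, the subproblems of round $k$ depend only on $I_0,\dots,I_{(k-1)p}$. Condition on these intervals. By Proposition 6.4, for each subproblem at most one of the $D$ choices of $I_{(k-1)p+1}$ is compatible with the event $s(F^{kp})\in V_{kp}$. So the probability that this event occurs for some subproblem of the run is at most $(N-1)P/D$.

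If it never occurs, then all auxiliary answers equal the true ones, by Proposition 6.3, 1) and Proposition 3.5, 2) and 3). The two runs then have the same output.

The auxiliary output depends only on $I_0,\dots,I_{(N-1)p}$. Since $K_{T-q}\subseteq K_{(N-1)p+1}$, it lies in $K_{T-q}$ with probability at most $1/D$. The total success probability is thus at most $NP/D\le\sigma$. Averaging over the random choices of the method shows that this bound holds for some branch. □

**Remark 6.5.** The same family shows that the count in [4, Theorem 6.13] is attained. At a nonzero point at most two pieces of $f_2$ are active. Algorithm 6.12 of [4] never visits the origin, since before scaling $f(x^1)=1$, $f(0)=0$ and each step lowers $f$ by at least $q-1\ge2$. As $\rho(x,\cdot)$ is convex, Remark 3.4 shows that each step takes one round of at most two subproblems.

With $P=2$ and $\sigma<1$, the algorithm therefore makes $N$ steps on some member of the family. Together with the stopping test, this is $\lceil\Delta/\varepsilon\rceil$ iterations. This number equals the bound $\lfloor\Delta/\varepsilon\rfloor+1$ whenever $\Delta/\varepsilon$ is not an integer.

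**Remark 6.6.** The objectives $f=h_T$ are convex, so with the representation $f-0$ one subproblem would minimize them. Their cost in Theorem 6.1 comes entirely from the given DP representation. The number of pieces of $f_2$ and the Lipschitz constants grow rapidly with $N$. The theorem does not exclude better bounds that also depend on these quantities.

## 7 Illustrative Examples

The first example compares Algorithm 4.2 with the exact algorithm of [4]. The second evaluates Theorem 4.1 for two common functions.

**Example 7.1.** On the real line let
$$f_1(x)=\frac x2+\sum_{i=1}^m\max\{0,x-i-1\},\qquad f_2(x)=\max_{1\le j\le m}\Big(jx-\frac{j^2}2\Big).$$
The only minimizer of $g_j$ is $j+1$. For $j<m$ this point lies in the interior of $C_{j+1}$, so the only local minimizer of $f$ is $m+1$. Started at $x=1$, Algorithm 6.3 of [4] solves all $m$ subproblems. For $m=7$, Algorithm 4.2 selects $j=4,6,7$, obtains the points $5,7,8$ and stops. By Theorem 4.1, no deterministic method can guarantee fewer than three subproblems for this $f_2$.

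**Example 7.2.** For $f_2(x)=\max_ix_i$ the graph $G$ is complete, so the deterministic cost is $n$. For $f_2(x)=\|x\|_\infty$ with $n\ge2$ there are $2n$ pieces, and only opposite pieces are nonadjacent. Deleting all vertices except one opposite pair gives $\operatorname{td}(G)\le2n-1$. Tree-depth always exceeds the minimum degree, which here is $2n-2$. The deterministic cost is therefore exactly $2n-1$.

## 8 Conclusions

We studied local search for DP functions bounded from below, when $f_2$ is known and $f_1$ is available only through convex subproblems. The deterministic cost of finding a local minimizer is the tree-depth of the adjacency graph of $f_2$. Hence the bound $m$ of [4] can be improved in dimensions one and two, but not in any higher dimension. In those higher dimensions, randomization lowers it to order $\sqrt m$ and no further. The bound of [4] for approximate stationary points, as a function of $\Delta/\varepsilon$ alone, is optimal up to the stopping test and rounding, even for randomized methods in the plane. We have not determined the randomized cost of finding an exact local minimizer for an individual $f_2$.
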